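# ADMM Algorithms for Residual Network Training: Nondegeneracy and Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Xing showed that their ADMM algorithms for residual networks converge R-linearly if an unknown Kurdyka–Łojasiewicz (KL) exponent equals 1/2, and gave a sublinear rate otherwise. We determine this exponent, outside explicit kinds of exceptional sets, for a class of activations containing the sigmoid, tanh, sine and cosine. For sigmoid and tanh networks of any depth and width, and for every data set, the ridge-regularized loss is a Morse function for all but finitely many values of the regularization parameter. The proof uses Ax's theorem on functional transcendence. We deduce R-linear convergence of the two- and three-splitting algorithms for almost all data. Our analysis also covers their linearized versions and removes the assumption of bounded iterates. Finally, we give a linearized ADMM for the unrelaxed training problem that converges R-linearly on every data set, outside the same finite set of parameters.

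## I. Introduction

Residual connections [1] are a standard component of deep networks, and the alternating direction method of multipliers (ADMM) can train such networks by updates that involve only adjacent layers. In this paper we study how fast these updates converge.

Let $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{d_N\times n}$ be the data, let $N\ge2$, and put $V_0=X$. The layers are
$$g_i(W_i,V_{i-1})=H_iV_{i-1}+\sigma_i(W_iV_{i-1})\quad(i<N),\qquad g_N(W_N,V_{N-1})=W_NV_{N-1},$$
with fixed matrices $H_i$. The *residual case* is $H_i=I$, where we write $d=d_0=\dots=d_{N-1}$. The choice $H_i=0$ gives feedforward networks. For $\lambda>0$, the training problem is
$$\min\ \mathcal J(W,V_N):=\tfrac12\|V_N-Y\|^2+\tfrac\lambda2\sum_{i=1}^N\|W_i\|^2\quad\text{s.t. }V_i=g_i(W_i,V_{i-1}),\ i\in[N].\tag{1}$$
Eliminating the $V_i$ gives a function $F_\lambda(W)$.

Xu, Li and Xing [2] introduced two- and three-splitting algorithms, called RADMMs, for the residual case. Both are applied to constrained forms of the relaxed objective
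$$F_{\lambda,\mu}(W,V_1,\dots,V_{N-1})=\mathcal J(W,W_NV_{N-1})+\tfrac\mu2\sum_{i<N}\|g_i(W_i,V_{i-1})-V_i\|^2,\qquad\mu>0.\tag{2}$$
Their Theorems 1–4 give convergence to a KKT point. The iterates converge R-linearly if the KL exponent $\theta$ at the limit is $1/2$, and at rate $O(k^{(1-\theta)/(1-2\theta)})$ if $\theta>1/2$. Three issues remain.

1. The exponent is not determined, so the theorems do not identify any instance with a linear rate.
2. The three-splitting result assumes that the iterates $V_i^k$ are bounded. Neither result covers the linearized algorithms, which are the ones used in the experiments of [2].
3. The limit is stationary for (2), and in general not for (1).

Our contributions address these issues in turn.

1. Geometrically, we prove that $F_\lambda$ has finitely many critical points for every data set and every $\lambda$. They are all nondegenerate unless $\lambda$ lies in a discrete set, which is finite for sigmoid and tanh. We also prove that $F_{\lambda,\mu}$ is Morse for almost all data (Theorems 1 and 2).
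2. For the proximal and the linearized RADMMs, we prove boundedness and convergence under explicit parameter conditions, with an R-linear rate for almost all data (Theorems 3 and 4).
3. Algorithmically, we give an ADMM with closed-form updates for (1) itself. It converges R-linearly for every data set and every nonexceptional $\lambda$ (Theorem 5).

Section II reviews earlier work and Section III collects preliminaries. Section IV states the nondegeneracy theorems. Sections V–VII treat the three algorithms, Section VIII their parallel execution, and Section IX concludes. Proofs are in the Appendix.

## II. Related Work

### A. Alternatives to Backpropagation

ADMM training was proposed by Taylor et al. [3]. KL-based analyses of block methods appear in [4], [6]. Zeng et al. [5] proved convergence of an ADMM for unrelaxed sigmoid feedforward networks, with an $O(1/k)$ rate. Akiyama [7] designed block coordinate methods that reach small training loss, which is a different goal from convergence for (1).

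### B. ADMM with Nonlinear Constraints

For constraints given by nonlinear dynamics, Li and Yuan [8] proved boundedness, stationarity of accumulation points, and a best-iterate $o(1/k)$ rate. Chao et al. [9] obtained a linear rate for strongly convex objectives under multi-affine constraints whose nonlinear part is small. We need no such smallness. We take from [2], [5], [8] the device of adding successive differences to the augmented Lagrangian, and from [5], [8] the choice of penalties from the last layer backwards.

### C. Nondegeneracy of Training Objectives

Sontag [10] used analytic geometry and o-minimality to study critical points of shallow sigmoidal networks with generic data. Mehta et al. [11], for linear networks, and Bottman, Cooper and Lerario [12], in general, obtained nondegeneracy by giving *each weight its own* generic ridge coefficient. The latter authors showed that a single coefficient can fail for linear networks, and conjectured that it suffices for nonlinear feedforward networks with enough data. Theorem 1 confirms this for fully connected sigmoid and tanh networks with squared loss, with no condition on the data.

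KL exponents of deep *linear* networks are computed in [13], [14]. Daudin and Delarue [15] proved generic nondegeneracy of global minimizers for an entropy-regularized model with a continuum of layers. Our results concern all critical points of finite nonlinear networks.

## III. Preliminaries

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Frobenius norm, $\odot$ for the entrywise product, and $\Delta x^k=x^k-x^{k-1}$. A critical point is *nondegenerate* if its Hessian is invertible, in which case the KL exponent there is $1/2$. A function is *Morse* if all its critical points are nondegenerate.

As in [2], every activation is real analytic with $|\sigma|\le\psi_0$, $|\sigma'|\le\psi_1$ and $|\sigma''|\le\psi_2$. Different neurons may use different activations.

**Definition 1.** An activation is *exponential-rational* if it equals $p_1/p_2$, where $p_1,p_2$ are finite complex linear combinations of functions $u\mapsto e^{cu}$ with $c\in\mathbb C$, and $p_2$ has no real zero.

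The sigmoid, tanh, sine and cosine, which are the four examples in [2], are exponential-rational.

### B. Analytic Geometry and Transcendence

We use four published results.

- **(F1)** Ax's theorem [16, Theorem 3]. Let $y_1,\dots,y_l$ be complex-valued analytic functions on a connected open subset of $\mathbb R^s$. Suppose no nontrivial rational linear combination of them is constant, and let $r$ be the generic rank of their Jacobian. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})\ge l+r$.
- **(F2)** [17]. The common zero set of finitely many real analytic functions on an open set is a locally finite, hence countable, union of connected analytic submanifolds, called strata.
- **(F3)** [17]. Near any point $x^*$, a real analytic $f$ satisfies $|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|$ for some $\theta\in[1/2,1)$ and $C>0$.
- **(F4)** [18], [19]. A subset of $\mathbb R$ definable in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. The finite members of a definable family have uniformly bounded cardinality.

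### C. A Common Form of the Algorithms

Each algorithm below has primal variables $z$, constraints $c_i(z)=0$, and an augmented Lagrangian
$$\mathcal L(\Psi)=A(z)+\sum_iT_i,\qquad T_i=\langle\Lambda_i,c_i(z)\rangle+\tfrac{\beta_i}2\|c_i(z)\|^2,\qquad\Psi=(z,\Lambda).$$
In all cases $c_N=W_NV_{N-1}-V_N$. The other ingredients are as follows, with $i<N$.

| Model | $z$ | $A$ | $R_i$ | $c_i$ |
|---|---|---|---|---|
| Two-splitting | $(W,V)$ | $\mathcal J+\frac\mu2\sum\Vert R_i\Vert^2$ | $V_{i-1}+\sigma_i(W_iV_{i-1})-V_i$ | none |
| Three-splitting | $(W,U,V)$ | $\mathcal J+\frac\mu2\sum\Vert R_i\Vert^2$ | $V_{i-1}+\sigma_i(U_i)-V_i$ | $W_iV_{i-1}-U_i$ |
| Unrelaxed | $(W,V)$ | $\mathcal J$ | none | $g_i(W_i,V_{i-1})-V_i$ |

The weights $W^0$ are arbitrary, and the rest of $z^0$ comes from a forward pass. Put $J_0=F_\lambda(W^0)$ and $z^{-1}=z^0$.

One iteration updates $W_N,\dots,W_1$, then $U_1,V_1,\dots,U_{N-1},V_{N-1},V_N$, omitting absent blocks. It ends with
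$$\Lambda_i^{k+1}=\Lambda_i^k+\beta_ic_i(z^{k+1}).$$
A block $x$ is updated in one of three ways.

- An *exact* step minimizes $\mathcal L$ over $x$.
- A *proximal* step with weight $\omega$ minimizes $\mathcal L+\frac\omega2\|x-x^k\|^2$.
- A *linearized* step is a proximal step in which one specified term of $\mathcal L$ is replaced by its first-order expansion at the current point.

**Lemma 1** (Proof in Appendix A). *Critical points of $\mathcal L$ are the KKT points of the model. They correspond bijectively to critical points of $F_{\lambda,\mu}$ for the two splittings, and of $F_\lambda$ for the unrelaxed model. The correspondence preserves values and nondegeneracy.*

**Proposition 1** (Proof in Appendix A). *Suppose that $\{\Psi^k\}$ and the proximal weights are bounded. Suppose there are numbers $\Phi^k$ and constants $a_1,a_2>0$ such that, for $k\ge1$,*
$$\Phi^k-\Phi^{k+1}\ge a_1\|\Delta\Psi^{k+1}\|^2,\qquad|\Phi^k-\mathcal L(\Psi^k)|\le a_2\|\Delta\Psi^k\|^2.\tag{3}$$
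*Then $\Psi^k$ converges to a critical point $\Psi^*$ of $\mathcal L$. If $\Psi^*$ is nondegenerate, there are $C>0$ and $\eta\in(0,1)$ such that, for all $k$,*
$$\|\Psi^k-\Psi^*\|\le C\eta^k,\qquad|\mathcal L(\Psi^k)-\mathcal L(\Psi^*)|\le C\eta^{2k}.\tag{4}$$

## IV. Nondegeneracy of the Training Objectives

### A. The Training Problem

Let $\mathcal E(X,Y)=\{\lambda>0:F_\lambda\text{ is not Morse}\}$.

**Theorem 1** (Nondegeneracy, proof in Appendix C). *Let the activations be exponential-rational. The following hold for all depths, widths, sample sizes and matrices $H_i$.*

1. *For all $X,Y$ and $\lambda>0$, the function $F_\lambda$ has finitely many critical points.*
2. *For all $X,Y$ and $\lambda_0>0$, the set $\mathcal E(X,Y)\cap[\lambda_0,\infty)$ is finite. If every activation is the sigmoid, tanh or a constant, then $\mathcal E(X,Y)$ is finite, and its cardinality is bounded in terms of the architecture and $n$ alone.*
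3. *For all $X$ and $\lambda>0$, the function $F_\lambda$ is Morse for almost every $Y$.*

Feedforward networks with regularized biases, as in [12], are included. Append a row of ones to $X$ and a neuron with constant activation $1$ to each hidden layer. The weights entering these neurons occur only in the ridge term, so they contribute a block $\lambda I$ to the Hessian.

The idea of the proof is as follows. Once the values of the activations and their derivatives are known, the stationarity equations determine the preactivations rationally. Along a curve of degenerate critical points, the preactivations would therefore be algebraic over their own exponentials. Ax's theorem allows this only if they are constant.

### B. The Relaxation

**Theorem 2** (Nondegeneracy, proof in Appendix D). *Consider the residual case with exponential-rational activations.*

1. *For all $\lambda,\mu>0$, the function $F_{\lambda,\mu}$ is Morse for almost every $(X,Y)$.*
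2. *For all $Y$ and $\mu>0$, and almost every $X$, it is Morse for all but countably many $\lambda$.*
3. *For all $X,Y$, all $\lambda\notin\mathcal E(X,Y)$ and all $\gamma\ge0$, there are $\mu_0$ and $C$ with the following property. If $\mu\ge\mu_0$, every critical point of $F_{\lambda,\mu}$ with value at most $\gamma$ is nondegenerate, and its weights lie within $C/\mu$ of a critical point of $F_\lambda$.*

### C. The Exceptions Are Necessary

**Example 1.** Take $N=2$, all dimensions equal to $1$, $H_1=1$, $\sigma=\cos$, $X=-2$ and $Y=\lambda=1$. Put $w=W_1$. Minimizing $F_1$ over $W_2$ gives
$$\frac1{2(1+(2-\cos2w)^2)}+\frac{w^2}2=\frac14+\frac23w^4+O(w^6).$$
Along this curve the gradient is $O(|w|^3)$, so the KL exponent at the minimizer $w=0$ is at least $3/4$. Thus $\mathcal E(X,Y)$ can be nonempty.

**Example 2.** Take $N=d=2$, $n=d_N=1$, $\sigma=\tanh$, $X=0$ and $Y=1$. Then
$$F_{\lambda,\mu}=\tfrac12(W_2V_1-1)^2+\tfrac\lambda2\|W\|^2+\tfrac\mu2\|V_1\|^2.$$
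If $\lambda\mu<1$, the origin is not a minimizer, and rotating $V_1$ and $W_2^{\mathsf T}$ together produces a circle of minimizers. Thus Theorem 2(2) cannot hold for every $X$.

## V. Two-Splitting RADMMs

### A. Proximal (Linearized) Updates

In the two-splitting RADMM of [2], the blocks $W_i$ ($i<N$) and $V_i$ ($i\le N-2$) take proximal steps, and the other blocks take exact steps. The linearized version linearizes $\frac\mu2\|R_i\|^2$ in the $W_i$-step and $\frac\mu2\|R_{i+1}\|^2$ in the $V_i$-step.

For $\beta_N>1$, define
$$\kappa=\frac{1+\beta_N}2-\frac1{\beta_N}>0,\quad\alpha=\max\Big\{\frac12,\frac1{\beta_N}\Big\},\quad\Gamma=\Big(3+\frac4\kappa\Big)J_0,\quad\bar\Gamma=\frac\Gamma{1-\alpha},$$
$$\rho=\sqrt{2\bar\Gamma/\mu},\quad\bar w=\sqrt{2\bar\Gamma/\lambda},\quad\bar v=\|X\|+(N-1)(\psi_0\sqrt{dn}+\rho),\quad\ell=\mu(\psi_1^2+\psi_2\rho).$$
All these constants are known before the first iteration. The proximal $W_i$-step in [2] is restricted to a ball. We omit this restriction, since Appendix E shows that it has no effect when the radius is at least $\bar w$.

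### B. Convergence (Rate)

**Assumption 1.** We have $\beta_N>1$. The proximal weights, which may vary with the block and with $k$, lie in $[\underline\omega,\overline\omega]\subset(0,\infty)$. For the linearized version,
$$\underline\omega\ge2\max\{\ell\bar v^2,\ \mu(1+\psi_1\bar w)^2+\mu\psi_2\rho\bar w^2\}.$$

**Proposition 2** (Proof in Appendix E). *Under Assumption 1, $\{\Psi^k\}$ is bounded and (3) holds with $\Phi^k=\mathcal L(\Psi^k)\le\Gamma$.*

**Theorem 3** (Convergence and rate, proof in Appendix H). *Under Assumption 1, the proximal and linearized two-splitting RADMMs converge to a KKT point. For exponential-rational activations, the R-linear estimate (4) holds in each of the three cases of Theorem 2, with $\gamma=\Gamma$ in the third. In particular, for all $\lambda,\mu>0$ it holds for almost every data set.*

The exceptional sets do not depend on the initial point.

## VI. Three-Splitting RADMMs

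### A. Proximal (Linearized) Updates

In the three-splitting RADMM of [2], each $U_i$ takes a proximal step with weight $\omega_i^k$, and all other blocks take exact steps. The linearized version linearizes $\frac\mu2\|R_i\|^2$ in the $U_i$-step.

### B. Convergence (Rate)

**Assumption 2.** We have $\beta_N>1$, $\omega_i^k\in[\underline\omega,\overline\omega]\subset(0,\infty)$, and $\beta_i\ge64(\ell+\overline\omega)^2/\underline\omega$ for $i<N$. For the linearized version, $\underline\omega\ge2\ell$.

These conditions depend on the depth, width and data only through $J_0$, and they assume nothing about the iterates. This is possible because the dual variables are controlled by the residuals $R_i$, which are in turn controlled by the Lyapunov function. Define
$$\Xi^k=\sum_{i<N}\Big(\frac\mu2\|\Delta V_i^k\|^2+\frac{\underline\omega}4\|\Delta U_i^k\|^2\Big).$$

**Proposition 3** (Proof in Appendix F). *Under Assumption 2, $\{\Psi^k\}$ is bounded and (3) holds with $\Phi^k=\mathcal L(\Psi^k)+\frac12\Xi^k\le\Gamma$.*

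**Theorem 4** (Convergence and rate, proof in Appendix H). *Under Assumption 2, all conclusions of Theorem 3 hold for the proximal and linearized three-splitting RADMMs.*

## VII. An ADMM for the Unrelaxed Problem

### A. Linearized Updates

Here the $H_i$ are arbitrary. For each $i\in[N]$, the $W_i$-step and, if $i\ge2$, the $V_{i-1}$-step linearize $T_i$ and use a fixed weight $\omega_i$. The $V_N$-step is exact. Every update is explicit and needs no matrix inversion.

For two primal points $z,z'$, set $\Theta_N(z,z')=V_N-Y$. For $i=N-1,\dots,1$, set
$$\Theta_i(z,z')=D_Vg_{i+1}(W_{i+1},V_i')^*\Big[\Theta_{i+1}(z,z')+\beta_{i+1}\big(g_{i+1}(W_{i+1},V_i')-V_{i+1}'-c_{i+1}(z)\big)\Big]+\omega_{i+1}(V_i-V_i'),$$
where $*$ denotes the adjoint. We initialize $\Lambda^0=\Theta(z^0,z^0)$. This is one backward pass and does not depend on $\beta$ or $\omega$.

### B. Convergence (Rate)

Let $\rho_0=\sqrt{2J_0+2}$. The set
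$$\{z:\mathcal J\le J_0+1,\ \|c_i(z)\|\le\rho_0+1\text{ for all }i\}$$
is bounded, by induction over the layers. Enclose it in a closed ball $\mathcal K$ with center $0$ and radius $r\ge\|X\|$, and put
$$C_0=\big(\max_i\|H_i\|+(1+\psi_1)r\big)^2+\psi_2r^2\rho_0.$$

**Assumption 3.** For $i=N,\dots,1$, we have $\beta_i\ge8NK_i^2$ and $\omega_i\ge1+C_0\beta_i$. Here $K_i\ge1$ bounds both the norm and the Lipschitz constant of $\Theta_i$ on $\mathcal K\times\mathcal K$.

The map $\Theta_i$ involves only parameters with index greater than $i$, so these conditions can always be met in the stated order.

**Proposition 4** (Proof in Appendix G). *Under Assumption 3, $\{\Psi^k\}$ is bounded and (3) holds with $\Phi^k=\mathcal L(\Psi^k)+\frac14\|\Delta z^k\|^2$.*

**Theorem 5** (Convergence and rate, proof in Appendix H). *Under Assumption 3, the iterates converge to a KKT point of (1). For exponential-rational activations, (4) holds for every data set and every $\lambda\notin\mathcal E(X,Y)$. For sigmoid and tanh networks, this excludes only finitely many $\lambda$.*

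## VIII. Parallel Execution

The pipelining of [2] applies to all three algorithms without changing their iterates. First compute all $W_i^1$ in parallel. In time slot $2k+i$, processor $i$ computes $U_i^{k+1},V_i^{k+1},\Lambda_i^{k+1},W_i^{k+2}$, omitting absent blocks. Everything it needs from processors $i\pm1$ is available by slot $2k+i-1$.

Thus $K$ iterations take at most $2K+N$ slots. Whenever (4) holds, accuracy $\delta$ is reached in $N+O(\log(1/\delta))$ slots, with a constant that depends on the instance and the run.

## IX. Conclusion

For the activations listed in [2], the linear rate holds outside small exceptional sets, whatever the depth, width and sample size. The results have limits. We give no uniform bound on $\eta$, the limit need not be a global minimizer, and ReLU is not covered. The penalties in Assumption 3 may also grow rapidly with the depth.

## X. Appendix

### A. Proofs of Lemma 1 and Proposition 1

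*Proof of Lemma 1.* Use the constraint values $c$ as coordinates in place of $V_N$, $(U,V_N)$ or $V$ in the three models, respectively. Let $\zeta$ denote the remaining primal variables. This change of coordinates is triangular and is an analytic diffeomorphism.

In the new coordinates, $\mathcal L=G(\zeta,c)+\langle\Lambda,c\rangle$, where $F:=G(\cdot,0)$ is $F_{\lambda,\mu}$ or $F_\lambda$. Criticality reads
$$c=0,\qquad\nabla F(\zeta)=0,\qquad\Lambda=-\nabla_cG(\zeta,0),$$
which are the KKT conditions. A vector lies in the kernel of the Hessian exactly when $\delta c=0$, $\nabla^2F\,\delta\zeta=0$ and $\delta\Lambda=-\nabla^2_{c\zeta}G\,\delta\zeta$. ∎

*Proof of Proposition 1.* The argument follows the usual KL scheme [20]. Write $e_k=\|\Delta\Psi^k\|$, and let $C$ denote constants independent of $k$.

The optimality condition of a block step says that a sum of partial gradients of the terms of $\mathcal L$, plus a bounded multiple of the step, is zero. These gradients are evaluated at points within $e_k$ of $\Psi^k$, and they are Lipschitz on bounded sets. Also $\nabla_{\Lambda_i}\mathcal L(\Psi^k)=\Delta\Lambda_i^k/\beta_i$. Hence
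$$\|\nabla\mathcal L(\Psi^k)\|\le Ce_k.\tag{5}$$

By (3), $\Phi^k$ decreases to a finite limit $\Phi^*$ and $e_k\to0$. Therefore $\mathcal L=\Phi^*$ on the compact set of cluster points. Put $r_k=\Phi^k-\Phi^*$. Cover the cluster set by finitely many neighborhoods from (F3). With (3) and (5), this gives $r_k^\theta\le Ce_k$ for large $k$ and some $\theta\in[1/2,1)$.

If some $r_k$ is zero, the sequence is eventually constant. Otherwise, concavity of $s\mapsto s^{1-\theta}$ and (3) give $e_{k+1}^2\le Ce_k(r_k^{1-\theta}-r_{k+1}^{1-\theta})$, so
$$2e_{k+1}\le e_k+C(r_k^{1-\theta}-r_{k+1}^{1-\theta}).$$
Summing shows $\sum e_k<\infty$. Thus $\Psi^k\to\Psi^*$, and $\Psi^*$ is critical by (5).

Suppose $\Psi^*$ is nondegenerate. For large $k$,
$$\|\Psi^k-\Psi^*\|\le C\|\nabla\mathcal L(\Psi^k)\|\le Ce_k,\qquad|\mathcal L(\Psi^k)-\Phi^*|\le Ce_k^2.$$
Hence $r_{k+1}\le Ce_{k+1}^2\le C(r_k-r_{k+1})$, and $r_k$ decays geometrically. Since $a_1e_{k+1}^2\le r_k$, we obtain (4). ∎

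### B. Two Lemmas on the Stationarity System

Put $t=1/\lambda$. Let $\varepsilon=1/\mu$ for (2) and $\varepsilon=0$ for (1). Consider the square system in the unknowns $\xi=(W,U,V_1,\dots,V_{N-1},P,Q)$:
$$\begin{aligned}
U_i&=W_iV_{i-1}&&(i<N),&&\text{(6a)}\\
V_i&=H_iV_{i-1}+\sigma_i(U_i)-\varepsilon Q_i&&(i<N),&&\text{(6b)}\\
P_i&=\sigma_i'(U_i)\odot Q_i,\qquad P_N=W_NV_{N-1}-Y&&(i<N),&&\text{(6c)}\\
Q_i&=H_{i+1}^{\mathsf T}Q_{i+1}+W_{i+1}^{\mathsf T}P_{i+1}&&(i<N),&&\text{(6d)}\\
W_i&=-tP_iV_{i-1}^{\mathsf T}&&(i\le N).&&\text{(6e)}
\end{aligned}$$
The first term on the right of (6d) is absent for $i=N-1$.

Write $S_i,S_i',S_i''$ for $\sigma_i(U_i),\sigma_i'(U_i),\sigma_i''(U_i)$. The Jacobian determinant of (6) with respect to $\xi$ is a polynomial $\mathcal D$ in $t$, $\varepsilon$ and the entries of $W,V_0,\dots,V_{N-1},P,Q,S',S''$. With $Z=V_{N-1}$, equations (6c) and (6e) give
$$W_N=tYZ^{\mathsf T}(I+tZZ^{\mathsf T})^{-1}.\tag{7}$$

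**Lemma 2.**

1. *Solutions of (6) correspond bijectively to critical points of $F_{\lambda,\mu}$ if $\varepsilon>0$, and of $F_\lambda$ if $\varepsilon=0$. The critical point is degenerate exactly when $\mathcal D=0$.*
2. *The polynomial $\mathcal D$ is nonzero at every real argument with $W=0$ and $t=0$, and at every real argument with $W=P=Q=0$ and $t>0$. The argument need not solve (6).*

*Proof.* 1. Let $\varepsilon>0$. Equations (6a)–(6c) determine $U,Q,P$ successively from $(W,V)$, with $Q_i=\mu(g_i-V_i)$. Then (6d) and (6e) are $\nabla_{V_i}F_{\lambda,\mu}=0$ and $\nabla_{W_i}F_{\lambda,\mu}=0$, up to nonzero constant factors.

Let $\varepsilon=0$. Equations (6a)–(6d) are the forward and backward passes, and (6e) is $t\nabla F_\lambda=0$.

In both cases the eliminated subsystem is block triangular with invertible diagonal blocks. Its Schur complement is the Hessian, up to nonzero row factors.

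2. Let $\delta\xi$ lie in the kernel of the Jacobian at an argument with $W=0$. Then
$$\delta U_i=\delta W_iV_{i-1},\qquad\delta V_i=H_i\delta V_{i-1}+S_i'\odot\delta U_i-\varepsilon\delta Q_i,\qquad\delta V_0=0,$$
$$\delta P_i=S_i''\odot\delta U_i\odot Q_i+S_i'\odot\delta Q_i,\qquad\delta P_N=\delta W_NZ,$$
$$\delta Q_i=H_{i+1}^{\mathsf T}\delta Q_{i+1}+\delta W_{i+1}^{\mathsf T}P_{i+1},\qquad\delta W_i=-t(\delta P_iV_{i-1}^{\mathsf T}+P_i\delta V_{i-1}^{\mathsf T}).$$
If $t=0$, then $\delta W=0$, and hence $\delta Q=0$.

If $P=Q=0$ and $t>0$, then $\delta Q=0$. Hence $\delta P_i=0$ and $\delta W_i=0$ for $i<N$. Also $\delta W_N(I+tZZ^{\mathsf T})=0$, so $\delta W_N=0$.

In either case $\delta U$, $\delta V$ and $\delta P$ now vanish. ∎

Next, let $\mathcal S$ be an analytic submanifold of the space with coordinates $(X,Y,t,\xi)$. Regard these coordinates as functions on a connected chart of $\mathcal S$. All fields below lie in the field $\mathbb M$ of quotients of complex-valued analytic functions on that chart.

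Let $y_1,\dots,y_m$ list the functions $cu$, where $u$ is an entry of some $U_i$ and $c$ is one of the finitely many exponents from Definition 1. Put
$$\mathbb E=\mathbb C(e^{y_1},\dots,e^{y_m}),\qquad\mathbb F=\mathbb E(X,Y,t,\xi).$$
The entries of $S_i$, $S_i'$ and $S_i''$ belong to $\mathbb E$. The next lemma is the form of Ax's theorem that we need.

**Lemma 3.** $\dim\mathcal S\le\operatorname{trdeg}_{\mathbb E}\mathbb F$.

*Proof.* Let $s=\dim\mathcal S$, and let $r$ be the dimension of the $\mathbb M$-span of the gradients $\nabla y_j$. Reorder so that $y_1,\dots,y_l$ is a maximal subfamily that is $\mathbb Q$-linearly independent modulo constants. Its gradients have the same span.

Each $e^{y_j}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_l})$, so $\operatorname{trdeg}_{\mathbb C}\mathbb E\le l$. By (F1), $\operatorname{trdeg}_{\mathbb C}\mathbb E(y)\ge l+r$. Therefore $\operatorname{trdeg}_{\mathbb E}\mathbb E(y)\ge r$.

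Since $\nabla e^{y_j}=e^{y_j}\nabla y_j$, the gradients of all elements of $\mathbb E(y)$ lie in the span of the $\nabla y_j$. The gradients of the ambient coordinates span $\mathbb M^s$, so we can choose coordinates $f_1,\dots,f_{s-r}$ whose gradients are independent modulo that span.

If a function is algebraic over a subfield, differentiating its minimal polynomial shows that its gradient lies in the span of the gradients of that subfield. Hence each $f_j$ is transcendental over $\mathbb E(y,f_1,\dots,f_{j-1})$. This gives $\operatorname{trdeg}_{\mathbb E}\mathbb F\ge r+(s-r)=s$. ∎

### C. Proof of Theorem 1

Let $\varepsilon=0$, and let $\mathcal S$ be an analytic manifold of solutions of (6) on which $X$ is constant and $t>0$.

*Step 1: elimination.* By (6b), the entries of every $V_i$, including $Z$, lie in $\mathbb E$. Formula (7) gives $W_N$, and (6c) gives $P_N$. Then (6d), (6c), (6e), (6a) give $Q_i,P_i,W_i,U_i$ for $i=N-1,\dots,1$. Hence
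$$\mathbb F=\mathbb E(Y,t).\tag{8}$$

Run the same recursion with indeterminates $(\mathsf Y,\tau)$ in place of $(Y,t)$, and substitute the result into $\mathcal D$. We obtain
$$\frac{p(\mathsf Y,\tau)}{\det(I+\tau ZZ^{\mathsf T})^h},\qquad p\in\mathbb E[\mathsf Y,\tau],\quad h\in\mathbb N.$$
The denominator does not vanish when $\tau\ge0$. Substituting $(Y,t)$ recovers the function $\mathcal D$ on $\mathcal S$.

At $\tau=0$ the recursion gives $W=0$, and at $\mathsf Y=0$ it gives $W=P=Q=0$. Lemma 2(2), applied at each point of the chart, therefore shows that
$$p(Y_0,0)\ne0,\qquad p(0,t_0)\ne0\tag{9}$$
for every constant real matrix $Y_0$ and every constant $t_0>0$.

*Step 2: compactness.* Fix $X$, $Y$ and $\lambda_0>0$. The activations are bounded, so (6b) bounds all $V_i$. For $t\le1/\lambda_0$, the recursion in Step 1 then bounds $\xi$. Thus the critical points of all $F_\lambda$ with $\lambda\ge\lambda_0$ lie in one ball. The Hessian of the loss term is bounded on this ball, so these critical points are nondegenerate when $\lambda$ is large.

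*Step 3: part 1.* Fix $Y$ and $t$, and let $\mathcal S$ be a stratum of the solution set of (6). By (8), $\mathbb F=\mathbb E$, so $\dim\mathcal S=0$ by Lemma 3. The solution set is therefore locally finite by (F2). It is compact by Step 2, and hence finite.

*Step 4: part 2.* Fix $Y$, and let $\mathcal S$ be a stratum of
$$\{(t,\xi):t>0,\ \text{(6) holds},\ \mathcal D=0\}.$$
The function $t$ is a root of $p(Y,\cdot)\in\mathbb E[\tau]$, which is a nonzero polynomial by (9). By (8), $\mathbb F$ is algebraic over $\mathbb E$, so again $\dim\mathcal S=0$. The displayed set is thus locally finite. Its part with $t\le1/\lambda_0$ is compact by Step 2, and hence finite.

In particular, $\mathcal E(X,Y)$ is countable. For sigmoid, tanh and constant activations, the family $\{\mathcal E(X,Y)\}_{X,Y}$ is definable in the real exponential field. Now (F4) gives finiteness and the uniform bound.

*Step 5: part 3.* Fix $t$, and let $\mathcal S$ be a stratum of $\{(Y,\xi):\text{(6) holds},\ \mathcal D=0\}$. By (9), the entries of $Y$ satisfy the nontrivial equation $p(Y,t)=0$ over $\mathbb E$. By (8) and Lemma 3, $\dim\mathcal S\le d_Nn-1$. The projections of these countably many strata to the space of labels form a null set. ∎

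### D. Proof of Theorem 2

Fix $\varepsilon>0$, and let $\mathcal S$ be an analytic manifold of solutions of (6) with $t>0$ and $\mathcal D=0$. Now $X$ may vary, and the $V_i$ need not have entries in $\mathbb E$. However, since $H_i=I$, equation (6b) can be solved backwards.

Starting from $(Z,Y,t)$, compute $W_N$ by (7) and $P_N$ by (6c). For $i=N-1,\dots,1$, compute $Q_i$ by (6d) and $P_i$ by (6c), then
$$V_{i-1}=V_i-S_i+\varepsilon Q_i,$$
and then $W_i$ by (6e) and $U_i$ by (6a). The recursion also produces $X=V_0$. Hence $\mathbb F=\mathbb E(Z,Y,t)$.

With indeterminates in place of $(Z,Y,t)$, the recursion turns $\mathcal D$ into
$$\frac{p(\mathsf Z,\mathsf Y,\tau)}{\det(I+\tau\mathsf Z\mathsf Z^{\mathsf T})^h},\qquad p\in\mathbb E[\mathsf Z,\mathsf Y,\tau],$$
and $p(Z,Y,t)=0$ on $\mathcal S$. As in (9), Lemma 2(2) gives $p(0,0,t_0)\ne0$ and $p(0,Y_0,0)\ne0$ for constants $t_0>0$ and $Y_0$.

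*Part 1.* Fix $t$, and stratify the degenerate solutions $(X,Y,\xi)$. On each stratum, the $(d+d_N)n$ entries of $(Z,Y)$ satisfy a nontrivial polynomial equation over $\mathbb E$. By Lemma 3, the stratum has dimension less than $(d+d_N)n$. Its projection to $(X,Y)$ is therefore null.

*Part 2.* Fix $Y$, and stratify the degenerate solutions $(X,t,\xi)$. The $dn+1$ entries of $(Z,t)$ are algebraically dependent over $\mathbb E$, so each stratum has dimension at most $dn$. By Sard's theorem, almost every $X\in\mathbb R^{d\times n}$ is a regular value of the projections of all strata. For such an $X$, each fiber is discrete or empty, so only countably many $t$ occur.

*Part 3.* Let $\mu\ge1$. The bound $F_{\lambda,\mu}\le\gamma$ bounds $W$ and the residuals, and hence $V$ and $U$. At a critical point, (6c) and (6d) then bound $P$ and $Q$. All these bounds are uniform in $\mu$. Consequently, as $\varepsilon\to0$, the solutions under consideration approach the solution set of (6) at $\varepsilon=0$.

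That set is finite by Theorem 1, and $\mathcal D\ne0$ on it because $\lambda\notin\mathcal E(X,Y)$. By the implicit function theorem, the solutions near each of its points form one analytic branch $\xi(\varepsilon)$. For small $\varepsilon$, this branch satisfies $\mathcal D\ne0$ and $\|\xi(\varepsilon)-\xi(0)\|\le C\varepsilon$. ∎

### E. Proof of Proposition 2

We first record three estimates. Put $M^k=\sum_i\|\Lambda_i^k\|^2/(2\beta_i)$.

*Completing the square.* For every $z$,
$$A(z)+\sum_i\frac{\beta_i}2\Big\|c_i(z)+\frac{\Lambda_i^k}{\beta_i}\Big\|^2=\mathcal L(z,\Lambda^k)+M^k.\tag{10}$$

*Single steps.* The dual update increases $\mathcal L$ by $\sum_i\|\Delta\Lambda_i^{k+1}\|^2/\beta_i$. An exact step $\delta$ on an $m$-strongly convex block decreases $\mathcal L$ by at least $\frac m2\|\delta\|^2$. A proximal step decreases it by at least $\frac\omega2\|\delta\|^2$.

Consider a linearized step in which the linearized term is $\frac\nu2\|f(x)\|^2$ plus a constant. Suppose that, for all $\delta$,
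$$\|f(x+\delta)-f(x)\|\le L_1\|\delta\|,\qquad\|f(x+\delta)-f(x)-Df(x)\delta\|\le\tfrac12L_2\|\delta\|^2.$$
Expanding the square shows that this term exceeds its linearization by at most $\frac\nu2(L_1^2+L_2\|f(x)\|)\|\delta\|^2$. The step therefore decreases $\mathcal L$ by at least
$$\tfrac12\big(\omega-\nu(L_1^2+L_2\|f(x)\|)\big)\|\delta\|^2.\tag{11}$$
Only the value of $f$ *before* the step enters this bound.

*The last layer.* Optimality of $V_N^{k+1}$ gives $\Lambda_N^{k+1}=V_N^{k+1}-Y$. For $k\ge1$, it follows that $\Delta\Lambda_N^{k+1}=\Delta V_N^{k+1}$. The $V_N$- and $\Lambda_N$-steps together then decrease $\mathcal L$ by at least $\kappa\|\Delta V_N^{k+1}\|^2$.

The RADMMs of [2] start from $\Lambda^0=0$, so $\Delta\Lambda_N^1=\Delta V_N^1+V_N^0-Y$. Young's inequality and $\|V_N^0-Y\|^2\le2J_0$ give
$$\frac1{\beta_N}\|\Delta\Lambda_N^1\|^2\le\Big(\frac1{\beta_N}+\frac\kappa2\Big)\|\Delta V_N^1\|^2+\Big(2+\frac4\kappa\Big)J_0.$$
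For every $k\ge0$, these two steps thus change $\mathcal L$ by at most
$$-\tfrac\kappa2\|\Delta V_N^{k+1}\|^2+\mathbf 1_{k=0}(\Gamma-J_0).\tag{12}$$

We now prove by induction that
$$\Phi^k\le\Gamma,\qquad M^k\le\alpha\bar\Gamma.\tag{13}$$
This holds at $k=0$, where $\Phi^0=J_0$ and $M^0=0$. Assume it at $k$. By (10), any $z$ with $\mathcal L(z,\Lambda^k)\le\Gamma$ has $A(z)\le\bar\Gamma$, and hence
$$\|R_i\|\le\rho,\qquad\|W_i\|\le\bar w,\qquad\|V_j\|\le\bar v\quad(0\le j<N).\tag{14}$$

At such a point, the linearized $W_i$-step has $(L_1,L_2)=(\psi_1\bar v,\psi_2\bar v^2)$. The linearized $V_i$-step has $(L_1,L_2)=(1+\psi_1\bar w,\psi_2\bar w^2)$. By (11) and Assumption 1, every proximal or linearized step from such a point decreases $\mathcal L$ by at least $\frac{\underline\omega}4\|\delta\|^2$. The exact $W_N$- and $V_{N-1}$-steps have strong convexity moduli at least $\lambda$ and $\mu$.

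Thus $\mathcal L\le\Gamma$ and (14) persist from each primal step to the next. Adding (12) yields $\Phi^{k+1}\le\Gamma$, and also (3) when $k\ge1$.

Finally, $M^{k+1}=\|V_N^{k+1}-Y\|^2/(2\beta_N)\le\alpha A(z^{k+1})$. By (10), $A(z^{k+1})\le\Gamma+\alpha A(z^{k+1})$, so $A(z^{k+1})\le\bar\Gamma$. This closes the induction. The bounds on $A$ and $M^k$ show that $\{\Psi^k\}$ is bounded. ∎

### F. Proof of Proposition 3

We again prove (13) by induction. It holds at $k=0$, since $\Lambda^0=0$ and $\Xi^0=0$. Assume it at $k$.

As in Appendix E, (14) holds as long as $\mathcal L\le\Gamma$. The linearized $U_i$-step has $(L_1,L_2)=(\psi_1,\psi_2)$, and $\underline\omega\ge2\ell$. The exact $W_i$- and $V_i$-steps ($i<N$ for the latter) have moduli at least $\lambda$ and $\mu$. Hence (14) persists throughout the primal sweep, and the steps before $V_N$ decrease $\mathcal L$ by at least
$$\tfrac\lambda2\|\Delta W^{k+1}\|^2+\Xi^{k+1}.\tag{15}$$

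*Dual estimates.* Let $\tilde U_i^j=U_i^j$ for the proximal version and $\tilde U_i^j=U_i^{j-1}$ for the linearized version. Put
$$\tilde R_i^j=V_{i-1}^j+\sigma_i(\tilde U_i^j)-V_i^{j-1}.$$
The matrix $\tilde R_i^{k+1}$ is the value of $R_i$ immediately after or before the $U_i$-step, so $\|\tilde R_i^{k+1}\|\le\rho$. Optimality of that step gives
$$\Lambda_i^j=\mu\tilde R_i^j\odot\sigma_i'(\tilde U_i^j)+\omega_i^{j-1}\Delta U_i^j\qquad(i<N).\tag{16}$$
This also holds at $j=0$, where both sides vanish.

Subtract (16) at $j=k$ from (16) at $j=k+1$. The difference of the first terms is
$$\mu(\tilde R_i^{k+1}-\tilde R_i^k)\odot\sigma_i'(\tilde U_i^k)+\mu\tilde R_i^{k+1}\odot\big(\sigma_i'(\tilde U_i^{k+1})-\sigma_i'(\tilde U_i^k)\big).$$
Therefore
$$\|\Delta\Lambda_i^{k+1}\|\le\mu\psi_1\big(\|\Delta V_{i-1}^{k+1}\|+\|\Delta V_i^k\|\big)+(\ell+\overline\omega)\big(\|\Delta U_i^{k+1}\|+\|\Delta U_i^k\|\big).$$
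Since $\tilde R_i^{k+1}=R_i^{k+1}+\Delta V_i^{k+1}+\sigma_i(\tilde U_i^{k+1})-\sigma_i(U_i^{k+1})$, formula (16) also gives
$$\|\Lambda_i^{k+1}\|\le\mu\psi_1\big(\|R_i^{k+1}\|+\|\Delta V_i^{k+1}\|\big)+(\ell+\overline\omega)\|\Delta U_i^{k+1}\|.$$

Let $B=4(\ell+\overline\omega)^2/\underline\omega$. Then $B\ge16\ell\ge2\mu\psi_1^2$ and $\beta_i\ge16B$. Squaring and summing the last two bounds yields
$$\sum_{i<N}\frac{\|\Delta\Lambda_i^{k+1}\|^2}{\beta_i}\le\frac14(\Xi^{k+1}+\Xi^k),\tag{17}$$
$$\sum_{i<N}\frac{\|\Lambda_i^{k+1}\|^2}{2\beta_i}\le\frac3{32}\Big(\frac\mu2\sum_{i<N}\|R_i^{k+1}\|^2+\Xi^{k+1}\Big).\tag{18}$$

*Closing the induction.* Combining (12), (15) and (17), we get
$$\Phi^{k+1}\le\Phi^k-\tfrac\lambda2\|\Delta W^{k+1}\|^2-\tfrac\kappa2\|\Delta V_N^{k+1}\|^2-\tfrac14(\Xi^{k+1}+\Xi^k)+\mathbf 1_{k=0}(\Gamma-J_0).$$
Thus $\Phi^{k+1}\le\Gamma$. For $k\ge1$, this inequality, (17) and $\Delta\Lambda_N^{k+1}=\Delta V_N^{k+1}$ give (3).

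Put $\tilde A=A(z^{k+1})+\frac12\Xi^{k+1}$. By (18) and $\Lambda_N^{k+1}=V_N^{k+1}-Y$, we have $M^{k+1}\le\alpha\tilde A$. By (10), $\tilde A\le\Gamma+\alpha\tilde A$, so $\tilde A\le\bar\Gamma$. This proves (13) at $k+1$.

The sequences $W^k$, $V^k$ and $\Lambda^k$ are therefore bounded. So is $U_i^k=W_i^kV_{i-1}^k-\Delta\Lambda_i^k/\beta_i$. ∎

### G. Proof of Proposition 4

For $i<N$, optimality of the $V_i$-step reads
$$\Lambda_i^{k+1}=D_Vg_{i+1}(W_{i+1}^{k+1},V_i^k)^*\Big[\Lambda_{i+1}^k+\beta_{i+1}\big(g_{i+1}(W_{i+1}^{k+1},V_i^k)-V_{i+1}^k\big)\Big]+\omega_{i+1}\Delta V_i^{k+1}.$$
Also $\Lambda_N^{k+1}=V_N^{k+1}-Y$. Substituting $\Lambda_{i+1}^k=\Lambda_{i+1}^{k+1}-\beta_{i+1}c_{i+1}(z^{k+1})$, and recalling the initialization, we find
$$\Lambda^k=\Theta(z^k,z^{k-1})\qquad(k\ge0).\tag{19}$$

We show by induction that $\Phi^k\le J_0$ and $z^k,z^{k-1}\in\mathcal K$. This is clear at $k=0$. Assume it at $k$. By (19), $\|\Lambda_i^k\|\le K_i$, so $M^k\le1$ and $\|\Lambda_i^k\|/\beta_i\le1$.

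By (10) and $\beta_i\ge1$, any $z$ with $\mathcal L(z,\Lambda^k)\le J_0$ satisfies
$$\mathcal J\le J_0+1,\qquad\|c_i(z)+\Lambda_i^k/\beta_i\|\le\rho_0.$$
In particular, $z\in\mathcal K$. At such a point, apply (11) with $f=c_i+\Lambda_i^k/\beta_i$ and $\nu=\beta_i$. For both blocks $W_i$ and $V_{i-1}$, we have $L_1^2+L_2\|f\|\le C_0$.

Each linearized step therefore decreases $\mathcal L$ by at least half its squared length, and so does the exact $V_N$-step. Hence the whole sweep stays in $\mathcal K$ and decreases $\mathcal L$ by at least $\frac12\|\Delta z^{k+1}\|^2$.

By (19) and Assumption 3,
$$\sum_i\frac{\|\Delta\Lambda_i^{k+1}\|^2}{\beta_i}\le\frac18\big(\|\Delta z^{k+1}\|^2+\|\Delta z^k\|^2\big).$$
Consequently,
$$\Phi^{k+1}\le\Phi^k-\tfrac18\big(\|\Delta z^{k+1}\|^2+\|\Delta z^k\|^2\big).$$
This closes the induction and proves boundedness. The last two inequalities give (3). ∎

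### H. Proofs of Theorems 3, 4 and 5

Propositions 2–4 verify the hypotheses of Proposition 1. Each algorithm therefore converges to a critical point $\Psi^*$ of its augmented Lagrangian, which is a KKT point by Lemma 1.

For the two splittings, $\Psi^*$ corresponds to a critical point of $F_{\lambda,\mu}$ with value $\lim_k\Phi^k\le\Gamma$. The constant $\Gamma$ does not depend on $\mu$. This critical point is thus nondegenerate in each case of Theorem 2.

For the unrelaxed model, $\Psi^*$ corresponds to a critical point of $F_\lambda$. It is nondegenerate whenever $\lambda\notin\mathcal E(X,Y)$, and Theorem 1 describes this set.

In all these cases $\Psi^*$ is nondegenerate by Lemma 1, and Proposition 1 gives (4). ∎
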